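# Mixing at every rational exponent for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of Latent Dirichlet Allocation is usually explored by collapsed Gibbs sampling. For two topics, two words and two documents of length $m$, Jonasson gave a mixing time bound of order $m^2\log m$, and suggested that larger corpora behave similarly when every word is frequent in every document. Exponentially slow examples are also known. We show that there is a whole scale of behaviour in between. For every rational $\gamma$ and every integer $k$ with $m^\gamma\log^k m=\Omega(m^2)$, we construct a fixed table of nearly equal word frequencies on which the two-topic sampler, from a typical state and with topic names ignored, mixes in time of order exactly $m^\gamma\log^k m$. The same table works for all symmetric Dirichlet priors. For uniform priors no other pair $(\gamma,k)$ occurs. The likelihood in our examples has a unique maximizing matrix, and the delay is caused by a singularity there. The construction rests on a universality theorem: any isolated minimum of a polynomial appears, to any prescribed order, at the maximum of a two-topic likelihood.

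*AMS Subject classification:* 60J10
*Key words and phrases:* mixing time, Gibbs sampler, topic model, entropic bottleneck, universality
*Short title:* Mixing exponents for LDA

## 1 Introduction

A Gibbs sampler repeatedly picks a uniformly random coordinate and redraws it from its conditional distribution given the others. The familiar obstacle to convergence is a target with several modes, separated by regions of exponentially small probability. In this paper we show that for Latent Dirichlet Allocation (LDA) [2], a single mode can hide a bottleneck of any rational polynomial order.

We use two topics $A$ and $B$, a vocabulary of $V$ words, and $D$ documents of length $m$, so there are $N=Dm$ tokens. Document $d$ has a proportion $\theta_d\sim\mathrm{Beta}(\alpha,\alpha)$ of topic $A$, and the topics have word distributions $\phi_A,\phi_B\sim\mathrm{Dirichlet}(\beta,\dots,\beta)$, all independent. Given $\psi=(\theta,\phi_A,\phi_B)$, each token independently draws a topic and then a word. A token of document $d$ is therefore word $j$ with probability
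$$Q_{dj}=\theta_d\phi_{Aj}+(1-\theta_d)\phi_{Bj}.$$

A *table* is a $D\times V$ matrix $P=(p_{dj})$ with positive entries and row sums one. We fix a table, let $m\to\infty$, and observe a corpus in which word $j$ occurs $n_{dj}=mp_{dj}+O(1)$ times in document $d$. The choice of rounding will not matter. Write $\mu$ for the posterior of $\psi$ and $\pi$ for the posterior of the topics $z\in\{A,B\}^N$. Let $R=\{R_t\}$ be the Gibbs sampler for $\pi$.

Jonasson [10] considered $D=V=2$, $p_{11}=3/10$, $p_{21}=3/5$ and $\alpha=\beta=1$. He gave the bound $O(m^2\log m)$ for starting states in a set of probability $1-m^{-10}$, and expected that the situation would not be much worse for larger tables.

Such bounds must be read up to exchanging the names $A$ and $B$, since $R$ takes exponentially long to make that exchange even in the example of [10] (see the final remarks). Let $\bar z$ be $z$ with the names exchanged. Then $\bar R_t^{\,*}=\{R_t,\bar R_t\}$ is a Markov chain on unordered pairs, and we call its stationary distribution $\pi^*$.

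**Definition 1.1.** The $(\kappa,z)$-mixing time is
$$\tau_{\rm mix}(\kappa,z)=\min\{t:\|\mathbb P_z(\bar R_t^{\,*}\in\cdot)-\pi^*\|_{TV}\le\kappa\}.$$

**Definition 1.2.** A table has *mixing order* $a_m$ if both of the following hold.

1. There are sets $\mathcal B=\mathcal B_m$ with $\pi(\mathcal B)\ge1-m^{-10}$ such that, for each $\kappa\in(0,1/2)$ and all large $m$, we have $\tau_{\rm mix}(\kappa,z)\le C(\kappa)a_m$ for every $z\in\mathcal B$.
2. For each $\kappa\in(0,1/2)$ and $\eta>0$ there is $c>0$ such that $\pi(z:\tau_{\rm mix}(\kappa,z)\ge ca_m)\ge1-\eta$ for all large $m$.

The first condition is the form of upper bound used in [10]. The second says that the bound is attained from typical states. Here is our main result.

**Theorem 1.3.** *Let $\gamma$ be rational and let $k$ be an integer.*

*(a) If $\gamma>2$, or if $\gamma=2$ and $k\ge0$, there is a table that has mixing order $m^\gamma\log^k m$ for all $\alpha,\beta>0$. It can be chosen with $\max_{d,j}|Vp_{dj}-1|$ arbitrarily small.*

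*(b) If $\alpha=\beta=1$, every table satisfies condition 2 with $a_m=m^2$.*

*Hence, for uniform priors, $m^\gamma\log^k m$ is the mixing order of some table if and only if it is $\Omega(m^2)$.*

To find the tables we study the log-likelihood
$$L(Q)=\sum_{d,j}p_{dj}\log Q_{dj}$$
on the set $\mathcal M$ of tables of rank at most two. The tables of rank exactly two form a smooth manifold. The rows of such a table span an affine line, which meets the probability simplex in a segment. Call the table *simple* if its rows are distinct and each endpoint of that segment has exactly one zero coordinate.

**Theorem 1.4.** *Let $f\ge0$ be a polynomial on $\mathbb R^n$ that vanishes exactly at the origin, and let $J$ be a positive integer. There is a table $P$, with $\max|Vp_{dj}-1|$ as small as desired, for which $L$ has a unique maximizer $Q^*$ on $\mathcal M$. This maximizer has rank two and is simple. In suitable smooth coordinates $(u,v)$ on $\mathcal M$ centred at $Q^*$, with $u\in\mathbb R^n$,*
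$$L(Q^*)-L(Q)=\lambda\tilde f(u)+|v|^2,\qquad \tilde f(u)=f(u)+O(|u|^J),$$
*where $\lambda>0$ is a constant.*

We will apply this to a polynomial whose small sublevel sets are shaped like an hourglass.

The probabilistic arguments use the Dirichlet form
$$\mathcal E(F)=\langle F,(I-\mathsf P)F\rangle_\pi=\frac1N\sum_{i=1}^N\mathbb E\operatorname{Var}(F\mid z_{-i}),$$
where $\mathsf P$ is the transition operator of $R$. Being an average of orthogonal projections, $\mathsf P$ has spectrum in $[0,1]$. Call $F$ *symmetric* if $F(\bar z)=F(z)$. Our lower bounds use the following standard observation.

**Lemma 1.5.** *Let $F$ be symmetric, and suppose that $\pi(|F-y|>r)\ge\kappa'>\kappa$ for every real $y$. Then*
$$\pi(z:\tau_{\rm mix}(\kappa,z)\le t)\le\frac{2t\,\mathcal E(F)}{r^2(\kappa'-\kappa)}.$$

*Proof.* If $\tau_{\rm mix}(\kappa,z)\le t$, then $\mathbb P_z(|F(R_t)-F(z)|>r)\ge\kappa'-\kappa$. On the other hand, $\mathbb E_\pi(F(R_t)-F(R_0))^2=2\langle F,(I-\mathsf P^t)F\rangle_\pi\le2t\mathcal E(F)$. ∎

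A measure has *Poincaré constant* at most $C$ if $\operatorname{Var}g\le C\,\mathbb E|\nabla g|^2$ for all smooth $g$. The next lemma is the known spectral gap of the Wright–Fisher diffusion [16].

**Lemma 1.6.** *A Dirichlet distribution whose parameters sum to $a$ has Poincaré constant at most $1/a$. For a beta variable $\sigma$ one has, more precisely, $\operatorname{Var}g(\sigma)\le a^{-1}\mathbb E[\sigma(1-\sigma)g'(\sigma)^2]$.*

We also use the Efron–Stein inequality [5]: under a product measure, a variance is at most the sum of the expected variances in the separate coordinates. Finally, if densities $p_t$ have Fisher information $I(t)=\mathbb E_t(\partial_t\log p_t)^2$, then Cauchy–Schwarz gives the Cramér–Rao inequality
$$\Big(\frac{d}{dt}\mathbb E_tg-\mathbb E_t\partial_tg\Big)^2\le I(t)\operatorname{Var}_tg.\tag{1}$$

**Remarks on notation.** The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the table, the priors and the bound on the rounding, but not on $m$. We write $a\asymp b$ for $cb\le a\le Cb$.

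**Other remarks.** The closest earlier results are the upper bound of [10] and the exponential lower bound of [11]. The link between multimodality and slow mixing for LDA is developed in [13] and [12], and the latter also separates metastability from label switching. We know of no earlier table for which the mixing time was shown to be polynomial but larger than $m^2\log m$.

The quadratic time scale appears for mixture models in the Wright–Fisher limit of [1]. Comparing collapsed with uncollapsed samplers, as we do in Section 3, goes back to [14]; see also [1]. For Gibbs measures concentrating on a smooth manifold, [7] gives conditions under which the Poincaré constant stays bounded.

Critical points of the rank-two likelihood are studied in [6, 9]. Theorem 1.4 is in the spirit of Shitov's universality theorem for nonnegative factorizations [17]. There the rank is unbounded and the fit is exact, whereas here the rank is two and the fit is inexact.

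## 2 Proof of Theorem 1.4

The plan is to start from a nearly rotation-invariant table, for which $L$ is almost constant on a projective space of near-maximizers. A small perturbation then writes a chosen function onto that space. The following lemma, an instance of the averaging sets of [15], supplies the documents and the words.

**Lemma 2.1.** *For every $T$ there is a finite set $X\subset\mathbb R^{n+1}$ whose points have distinct zeroth coordinates and whose uniform distribution has the standard Gaussian moments up to degree $T$.*

*Proof.* Gauss–Hermite quadrature with $T$ nodes has positive weights and the right moments in dimension one. The Jacobian of the moments $1,\dots,T$ with respect to the nodes is a Vandermonde matrix up to nonzero row and column factors. By the implicit function theorem, we may make the weights rational and compensate by moving the nodes. This gives a multiset with equal weights.

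Move all but one copy of each node slightly, to distinct positions, and compensate in the same way with the remaining $T$ copies. Finally take the $(n+1)$-fold product and apply a generic rotation. ∎

By the Łojasiewicz inequality, $f(u)\ge c|u|^p$ near $0$ for some $p$. Fix an integer $K$ with $2K>\max(p,J)$, and let $\mathcal H$ be the space of forms of degree $2K$ on $\mathbb R^{n+1}$. Regard these as functions of a unit vector $\xi=(\xi_0,\xi')$ modulo sign, and use the chart $u=\xi'/\xi_0$ around $e_0=(1,0,\dots,0)$. In this chart $H\in\mathcal H$ equals $H(1,u)/(1+|u|^2)^K$.

Let $\mathcal T$ denote the Taylor polynomial of degree $2K$ at $u=0$. The last formula shows that $\mathcal T$ is a linear bijection from $\mathcal H$ to the polynomials of degree at most $2K$. Let $H_f\in\mathcal H$ satisfy $\mathcal TH_f=\mathcal Tf$, and put
$$H_0=H_f+\Lambda|\xi'|^{2K}.$$
For $\Lambda$ large, $H_0$ is positive except at $\pm e_0$. Near $u=0$ we have $H_0=f+O(|u|^{2K})$ and $H_0\ge c|u|^p$.

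Take $X$ from Lemma 2.1 with $T=2K+2$. Index documents by $x\in X$ and words by $y\in X$, so that $D=V=|X|$. In this section $\mathbb E$ is the average over $X\times X$, and
$$s=\langle x,\xi\rangle,\qquad t=\langle y,\xi\rangle.$$
For a multi-index $I$ with $|I|=K$, let $\mathrm{He}_I$ be the monic multivariate Hermite polynomial. Gaussian integration by parts shows that $\mathbb E[\mathrm{He}_I(x)s^i]$ is zero for $i<K$ and equals $K!\,\xi^I$ for $i=K$.

Write each $H\in\mathcal H$ as $\sum_{|I|=|I'|=K}c_{II'}\xi^{I+I'}$, with coefficients linear in $H$, and set
$$h(x,y)=\frac{(-1)^KK}{(K!)^2}\sum c_{II'}\mathrm{He}_I(x)\mathrm{He}_{I'}(y).$$
Expanding the logarithm gives
$$\mathbb E[h\log(1+\delta st)]=-\delta^KH(\xi)+O(\delta^{K+1}).\tag{2}$$
Our table will be
$$p_{xy}=\frac{1+\delta M(x,y)}V,\qquad M(x,y)=\langle x,y\rangle+\delta^Kh(x,y),$$
with $\delta>0$ small and $H$ close to $H_0$. Its rows sum to one. All estimates below are uniform in $\xi$ and in $H$ near $H_0$.

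Since the rows of $Q\in\mathcal M$ are collinear, we can write $VQ=1+\delta S$ with
$$S(x,y)=a(x)b(y)+c(y),$$
where $a,b,c$ have mean zero. Such matrices $S$ form a closed set. Up to a term independent of $Q$, we have $L(Q)=V\delta^2\ell(S)$, where
$$\ell(S)=\delta^{-2}\,\mathbb E[(1+\delta M)\log(1+\delta S)].$$
Because $\mathbb ES=0$, this is analytic in $(S,\delta,H)$ also at $\delta=0$. There it equals
$$\ell_0(S)=\langle\Pi a,\Pi b\rangle-\tfrac12\|a\|^2\|b\|^2-\tfrac12\|c\|^2,$$
where $\Pi$ is the orthogonal projection of $L^2(X)$ onto the linear functions. The maximum of $\ell_0$ is $1/2$, attained exactly at the matrices $S_\xi=st$.

Near these matrices, normalize $\|\Pi a\|=1$ and write $a=s+a'$ and $b=t+b'$ with $\Pi a'=0$. Then $\xi$ and $e=(a',b',c)$ are coordinates, up to a simultaneous change of sign of $\xi,a',b'$. In these coordinates
$$\ell_0=\tfrac12-\tfrac12\big(\|a'\|^2\|b\|^2+\|b'\|^2+\|c\|^2\big),$$
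so the Hessian in $e$ at $e=0$ is $-I$. For small $\delta$, the function $e\mapsto\ell$ is therefore uniformly strongly concave on a fixed small ball. It has a unique maximizer there, which is analytic in $(\xi,\delta,H)$. Call the maximum value $\ell^*(\xi,\delta,H)$. It is even in $\xi$.

All global maximizers of $\ell$ lie in this coordinate neighbourhood when $\delta$ is small. Indeed, $\ell$ is concave on the convex set $\{\mathbb ES=0,\ 1+\delta S>0\}$. It vanishes at $0$ and is negative on a large fixed sphere, so it is negative outside that sphere. Inside the sphere, $\ell\to\ell_0$ uniformly.

**Proposition 2.2.** *There is a polynomial $r(\delta)$, independent of $\xi$ and $H$, such that*
$$\ell^*(\xi,\delta,H)=r(\delta)-\delta^{2K-1}H(\xi)+O(\delta^{2K}).$$

*Proof.* For $i\le2K+1$, the averages $\mathbb E(st)^i$ and $\mathbb E[\langle x,y\rangle(st)^i]$ have their Gaussian values, which do not depend on $\xi$. Together with (2), this gives the stated expansion for $\ell(S_\xi)$. By strong concavity, it remains to show that the gradient in $e$ at $e=0$ is $O(\delta^K)$.

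The relevant directions are $S'=a'(x)t+sb'(y)+c(y)$. Since $\mathbb ES'=0$, the derivative in direction $S'$ is
$$\mathbb E\,\frac{(M-st)S'}{1+\delta st}=\sum_{i=0}^{K-1}(-\delta)^i\,\mathbb E\big[(\langle x,y\rangle-st)(st)^iS'\big]+O(\delta^K).$$
For $i\le K$ and every fixed $x$, the average over $y$ of $(\langle x,y\rangle-st)t^i$ is zero, as it is for Gaussian $y$. The same holds with $x$ and $y$ interchanged. The first identity removes the term containing $a'$, and the second removes those containing $b'$ and $c$. ∎

It follows that
$$G(\xi,\delta,H)=\frac{r(\delta)-\ell^*(\xi,\delta,H)}{\delta^{2K-1}}$$
is analytic also at $\delta=0$, where it equals $H(\xi)$. Since $\mathcal T$ is bijective on $\mathcal H$, the implicit function theorem gives forms $H_\delta\to H_0$ such that $G_\delta=G(\cdot,\delta,H_\delta)$ satisfies
$$\mathcal TG_\delta=\mathcal TH_0.$$
As $\delta\to0$, $G_\delta$ converges to $H_0$ with all derivatives. So $|G_\delta-H_0|\le o(1)|u|^{2K+1}$ near $u=0$, and $G_\delta-H_0=o(1)$ uniformly elsewhere. For small $\delta$, then, $G_\delta$ is positive except at $\pm e_0$, where it vanishes.

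Fix such a $\delta>0$ and take $H=H_\delta$. Then $L$ has a unique maximizer $Q^*$, and it has rank two. The Morse lemma with parameters, applied in the variable $e$, gives the required normal form with $\tilde f=G_\delta$ and $\lambda=V\delta^{2K+1}$.

Finally, the functions $a$ and $b$ belonging to $Q^*$ tend to the zeroth coordinate as $\delta\to0$, while $c\to0$. For small $\delta$, both $a$ and $b/(1+\delta c)$ are thus injective. The first fact makes the rows of $Q^*$ distinct. The second shows that no two coordinates vanish at the same point of the line $\{(1+\delta c+\tau b)/V:\tau\in\mathbb R\}$. So $Q^*$ is simple. ∎

## 3 Proof of Theorem 1.3

Let $(\gamma,k)$ be as in part (a). Choose a positive multiple $q$ of $120$ such that $q\gamma$ is an integer, and put
$$a=3+q(\gamma-2),\qquad b=a+2+\max(k,0).$$
Our variables are $u=(x,y,w^1,\dots,w^{|k|})$, with $x\in\mathbb R$, $y\in\mathbb R^b$ and $w^i\in\mathbb R^2$. Define
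$$f(u)=x^q+(|y|^2-x^2)^{q/4}+\sum_{i=1}^{|k|}W(x,w^i),$$
where
$$W(x,w)=\begin{cases}w_1^{q/2}+w_2^{q/2}+(xw_1w_2)^{q/6},&k>0,\\[2pt] w_1^{q/4}+w_2^{q/4}+(xw_1)^{q/6}+(xw_2)^{q/6}+(w_1w_2)^{q/10},&k<0.\end{cases}$$
All exponents are even, and $f$ vanishes only at $0$. Its small sublevel sets follow the double cone $|y|=|x|$, whose halves communicate through a narrow neck. The variables $w^i$ produce the logarithms.

Let $\nu_\epsilon$ be the probability measure with density proportional to $\exp(-f/\epsilon^q)$, and write
$$T=\epsilon^{3-a}\log^k(1/\epsilon).$$
The following calculation is carried out in the appendix.

**Proposition 3.1.** *For small $\epsilon$ and every smooth compactly supported $g$, there are numbers $g_+,g_-$ such that*
$$\int_{\pm x>0}(g-g_\pm)^2\,d\nu_\epsilon\le C\int_{\pm x>0}(\epsilon^2+x^2)|\nabla g|^2\,d\nu_\epsilon,\qquad(g_+-g_-)^2\le CT\int|\nabla g|^2\,d\nu_\epsilon.$$
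*Moreover, $\nu_\epsilon(|x|\le\epsilon^2)\le C\epsilon^4/T$. The constants do not depend on $\epsilon$ or $g$.*

Apply Theorem 1.4 to $f$, with $J$ so large that $|\tilde f-f|\le Cf^2$ near $0$. This fixes the table. From now on
$$\epsilon=(\lambda m)^{-1/q},\qquad\text{so that}\qquad T\asymp m^{\gamma-2}\log^km\ge c.$$
We must show that the mixing order is $m^2T$.

We first describe the posterior. For $Q$ near $Q^*$, parametrize the line through its rows affinely as $Q(t)$. Do this so that row $d$ is $Q(t_d)$ with $t_d\in[0,1]$, and the two extreme rows have $t_{d_-}=0$ and $t_{d_+}=1$. The line lies in the simplex for $-l_B\le t\le1+l_A$. Since $Q^*$ is simple, the numbers $t_d$ and $l_A,l_B>0$ are smooth functions of $Q$.

Up to exchanging the topics, the parameters that produce $Q$ are exactly
$$\phi_A=Q(1+\sigma_1l_A),\qquad\phi_B=Q(-\sigma_2l_B),\qquad\theta_d=\frac{t_d+\sigma_2l_B}{1+\sigma_1l_A+\sigma_2l_B},\tag{3}$$
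with $\sigma\in[0,1]^2$. So $(u,v,\sigma)$ is a smooth chart, up to the boundary, for $\psi$ modulo the exchange.

In this chart, only four of the quantities $\theta_d,1-\theta_d,\phi_{Aj},\phi_{Bj}$ can vanish. They are $1-\theta_{d_+}$, $\theta_{d_-}$, one coordinate of $\phi_A$ and one coordinate of $\phi_B$. They equal, respectively,
$$\sigma_1,\qquad\sigma_2,\qquad1-\sigma_1,\qquad1-\sigma_2\tag{4}$$
times smooth positive functions.

Let $\omega$ be the product measure under which $u\sim\nu_\epsilon$, $v\sim N(0,I/(2m))$ and $\sigma_1,\sigma_2\sim\mathrm{Beta}(\alpha,\beta)$. Put
$$\mathcal G=\{\lambda f(u)+|v|^2\le m^{-2/3}\},$$
which lies in the chart for large $m$. We write $\zeta$ for any quantity that is $O(\exp(-cm^{1/3}))$. Such a quantity absorbs powers of $m$.

**Proposition 3.2.** *We have $\mu(\mathcal G^c)+\omega(\mathcal G^c)\le\zeta$, and $d\mu/d\omega\asymp1$ on $\mathcal G$. Each of the sets $\mathcal G\cap\{\pm x>\epsilon^2\}$ has $\mu$-probability $1/2+o(1)$.*

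*Proof.* By (4), the posterior in the chart is proportional to
$$\chi_m(u,v,\sigma)\,e^{-m(\lambda\tilde f(u)+|v|^2)}\prod_{i=1}^2\sigma_i^{\alpha-1}(1-\sigma_i)^{\beta-1}.$$
Here $\chi_m$ collects the Jacobian, the remaining prior factors and the rounding, and $\log\chi_m$ is bounded and Lipschitz uniformly in $m$. Integrating over $|(u,v)|\le m^{-1/2}$ shows that the normalizing constant is at least $m^{-C}$.

Throughout the parameter space we have $\prod Q_{dj}^{n_{dj}}\le e^{(m-C)L(Q)}$. Off $\mathcal G$ we have $L(Q^*)-L(Q)\ge m^{-2/3}/2$, by the normal form and the uniqueness of $Q^*$. Hence $\mu(\mathcal G^c)\le\zeta$. The bound for $\omega$ follows in the same way, since $e^{-\lambda f-|v|^2}$ is integrable.

On $\mathcal G$ we have $m|\tilde f-f|\le Cm^{-1/3}$. So $d\mu/d\omega$ is there a constant multiple of $(1+o(1))\chi_m(0,0,\sigma)$. The constant is of order one because both measures give $\mathcal G$ mass $1-o(1)$. The last claim follows from the invariance of $\omega$ and $\mathcal G$ under $x\mapsto-x$, together with the last bound of Proposition 3.1. ∎

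Next we transfer inequalities from $\omega$ to the sampler.

**Proposition 3.3.** *Let $C_0=2\max(\alpha,\beta,1)$. For every symmetric $F$ and every $s\in[\epsilon,1]$,*
$$\operatorname{Var}_\pi F\le Cm^2T\,\mathcal E(F)+\zeta\|F\|_\infty^2,\tag{5}$$
$$\pi(F^2)\le Csm^2\,\mathcal E(F)+Cs^{-C_0}\pi(|F|)^2+\zeta\|F\|_\infty^2.\tag{6}$$

*Proof.* Let $g(\psi)=\mathbb E[F\mid\psi]$, which is invariant under exchanging the topics. Given $\psi$, the topics are independent, so Efron–Stein gives
$$\mathbb E\operatorname{Var}(F\mid\psi)\le\sum_i\mathbb E\operatorname{Var}(F\mid z_{-i},\psi)\le N\mathcal E(F).\tag{7}$$
In the chart, define
$$\Gamma(g)=|\nabla_{u,v}g|^2+\sum_{i=1}^2\sigma_i(1-\sigma_i)(\partial_{\sigma_i}g)^2.$$

A token of word $j$ in document $d$ has topic $A$ with probability $r=\theta_d\phi_{Aj}/Q_{dj}$. Its Fisher information in any direction is $r(1-r)(\partial\log\frac r{1-r})^2$. The log-odds is a smooth function plus signed logarithms of some of the quantities (4). Whenever one of these occurs, it also divides $r(1-r)$. The information is therefore bounded in the directions $u,v$, and is at most $C/(\sigma_i(1-\sigma_i))$ in the direction $\sigma_i$. By (1),
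$$\Gamma(g)\le CN\operatorname{Var}(F\mid\psi).$$

Let $\tilde g$ be $g$ times a fixed smooth cutoff in $(u,v)$, supported in the chart and equal to one near the origin. For large $m$, we have $\tilde g=g$ and $x^2\le\epsilon$ on $\mathcal G$. Everywhere, $(1+x^2)\Gamma(\tilde g)\le Cm\|F\|_\infty^2$. Proposition 3.2 and (7) now give
$$\omega\big((s+x^2)\Gamma(\tilde g)\big)\le Csm^2\mathcal E(F)+\zeta\|F\|_\infty^2.\tag{8}$$

Proposition 3.1, Lemma 1.6, the Gaussian Poincaré inequality and Efron–Stein give
$$\operatorname{Var}_\omega\tilde g\le CT\,\omega\big((1+x^2)\Gamma(\tilde g)\big).$$
By Proposition 3.2, $\operatorname{Var}_\mu g\le C\operatorname{Var}_\omega\tilde g+\zeta\|F\|_\infty^2$. Since $\operatorname{Var}_\pi F=\mathbb E\operatorname{Var}(F\mid\psi)+\operatorname{Var}_\mu g$, (5) follows from (7) and (8).

For (6), cut each $\sigma$-interval into $\lceil2/s\rceil$ equal pieces. On every piece, the conditioned beta distribution satisfies
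$$\operatorname{Var}h\le Cs\,\mathbb E[\sigma(1-\sigma)h'^2].$$
On an interior piece this holds because the density is comparable to a constant and the weight is at least $cs$. On an end piece it follows by rescaling Lemma 1.6 for $\mathrm{Beta}(\alpha,1)$ or $\mathrm{Beta}(1,\beta)$.

Cut the $u$-space according to the sign of $x$ as well. Every resulting cell has $\omega$-mass at least $cs^{C_0}$. Applying Efron–Stein and Proposition 3.1 within each cell, and summing, gives
$$\omega(\tilde g^2)\le C\omega\big((s+x^2)\Gamma(\tilde g)\big)+Cs^{-C_0}\omega(|\tilde g|)^2.$$
Now use (8), together with $\omega(|\tilde g|)\le C\pi(|F|)+\zeta\|F\|_\infty$ and $\pi(F^2)\le N\mathcal E(F)+C\omega(\tilde g^2)+\zeta\|F\|_\infty^2$. ∎

We can now prove the upper bound, by an argument of Nash type as in [4]. The *counts* of $z$ are the numbers of tokens with topic $A$ for each pair $(d,j)$. Let $\mathcal C(z)$ be the set of states with the same counts as $z$ or as $\bar z$. There are at most $(m+1)^{DV}$ such classes, so
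$$\mathcal B=\{z:\pi(\mathcal C(z))\ge m^{-10}(m+1)^{-DV}\}$$
has probability at least $1-m^{-10}$.

Fix $z\in\mathcal B$, and put $h_0=\mathbf 1_{\mathcal C(z)}/\pi(\mathcal C(z))$ and $h_t=\mathsf P^th_0$. These functions are symmetric, nonnegative, of mean one, and bounded by a fixed power of $m$. The numbers $Y_t=\pi(h_t^2)$ satisfy
$$Y_t-Y_{t+1}=\langle h_t,(I-\mathsf P^2)h_t\rangle_\pi\ge\mathcal E(h_t).$$
By (6), there is a constant $C_1$ such that
$$Y_{t+1}\le\Big(1-\frac c{sm^2}\Big)Y_t\qquad\text{whenever }Y_t\ge C_1s^{-C_0}.$$

Taking $s=\epsilon$ brings $Y_t$ below $C_1\epsilon^{-C_0}$ in $O(\epsilon m^2\log m)$ steps. Then take $s=2\epsilon,4\epsilon,\dots$ in turn, as long as $s\le1$. Each stage takes $O(sm^2)$ steps, so $Y_t\le C$ after $O(m^2)$ steps in total. By (5), a further $C(\kappa)m^2T$ steps give $\operatorname{Var}_\pi h_t\le\kappa^2$, and hence total variation distance at most $\kappa/2$.

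With topic names ignored, this bound applies to a sampler $R'$ started from $\pi$ conditioned on having the counts of $z$. To pass to the sampler $R$ started at $z$, we use the coupling of [10]. Pair each token where $(R,R')=(A,B)$ with a token of the same document and word where $(R,R')=(B,A)$. Pair all other tokens with themselves. When $R$ updates a token, let $R'$ update its partner with the same outcome. The counts then stay equal, and no new disagreement is created.

For a disagreeing pair, let $\pi_{AA}$, $\pi_{AB}=\pi_{BA}$ and $\pi_{BB}$ be its conditional probabilities given the other topics. The two tokens are i.i.d. given $\psi$, so $\pi_{AB}^2\le\pi_{AA}\pi_{BB}$ by Cauchy–Schwarz. The pair is therefore resolved in one step with probability
$$\frac1N\Big(\frac{\pi_{AA}}{\pi_{AA}+\pi_{AB}}+\frac{\pi_{BB}}{\pi_{BB}+\pi_{AB}}\Big)\ge\frac1N.$$
After $N\log(2N/\kappa)$ steps the chains agree with probability at least $1-\kappa/2$. This proves condition 1 of Definition 1.2.

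The lower bound comes from a function that records which half of the hourglass the chain is in.

**Proposition 3.4.** *There is a symmetric $F$ with $\mathcal E(F)\le C/(m^2T)$ whose law under $\pi$ converges to the uniform distribution on $\{-1,1\}$.*

*Proof.* Let $G:\mathbb R\to[-1,1]$ be smooth and odd, with $G=1$ on $[1,\infty)$. Let $g$ be $G(x/\epsilon^2)$ times the cutoff used above, extended by zero. This is a smooth function of $\psi$ that depends only on $Q$. By Propositions 3.1 and 3.2,
$$\mu(|\nabla g|^2)\le C/T,\qquad\mu(g=1)\to\tfrac12,\qquad\mu(g=-1)\to\tfrac12.\tag{9}$$
Put $F=\mathbb E[g\mid z]$.

By (3), $\theta_{d_+}$ and $1-\theta_{d_-}$ are bounded below on $\mathcal G$. The topics are independent given $\psi$, so each topic holds at least $cm$ tokens except with probability $\zeta$. For such $z$, the law of $\psi$ given $z$ is a product of Dirichlet distributions with parameter sums at least $cm$. Lemma 1.6 gives $\mathbb E(F-g)^2\le C/(mT)+\zeta$, which proves the claim about the law of $F$.

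Now fix a token $i$, of word $j$ in document $d$, and a configuration $z_{-i}$ in which each topic holds at least $cm$ tokens. Let $\varrho$ be the law of $\psi$ given the words and topics of the other tokens only. It is again a product of Dirichlet distributions with parameter sums at least $cm$.

Put $X_A=\theta_d\phi_{Aj}$ and $X_B=(1-\theta_d)\phi_{Bj}$. Token $i$ receives topic $t$ with probability $\varrho(X_t)/\varrho(Q_{dj})$, and then $F=\varrho(gX_t)/\varrho(X_t)$. Centring $F$ at $\varrho(g)$ and applying Cauchy–Schwarz gives
$$\operatorname{Var}(F\mid z_{-i})\le\frac{\operatorname{Var}_\varrho g}{\varrho(Q_{dj})}\sum_{t\in\{A,B\}}\frac{\operatorname{Var}_\varrho X_t}{\varrho(X_t)}.$$
We bound the three factors.

- A beta variable $Y$ with parameter sum at least $cm$ has $\mathbb EY^2\le\mathbb EY(\mathbb EY+C/m)$. Each $X_t$ is a product of two independent such variables, so the sum is at most $C/m$.
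- One topic holds at least half of the other $n_{dj}-1$ tokens of word $j$ in document $d$, so $\varrho(Q_{dj})\ge c$.
- The law of $\psi$ given $z_{-i}$ has density $Q_{dj}/\varrho(Q_{dj})$ with respect to $\varrho$, which is bounded below on the support of $g$. By Lemma 1.6, $\operatorname{Var}_\varrho g\le(C/m)\,\mathbb E[|\nabla g|^2\mid z_{-i}]$.

Averaging and using (9), we get $\mathcal E(F)\le Cm^{-2}\mu(|\nabla g|^2)+\zeta\le C/(m^2T)$. ∎

Lemma 1.5, with $r=1/2$ and any $\kappa'\in(\kappa,1/2)$, now gives condition 2. This completes the proof of part (a).

For part (b), take any table and $\alpha=\beta=1$. Let $F$ be the fraction of tokens in the larger topic, so that $\mathcal E(F)\le N^{-2}$. Let $\bar\theta$ be the average of the $\theta_d$. From the beta laws of the $\theta_d$ given $z$, we see that $F-\max(\bar\theta,1-\bar\theta)\to0$ in probability. By symmetry and Lemma 1.5 with $r$ small, it suffices to show that
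$$\mu(\bar\theta\in I)\le C|I|+o(1)\quad\text{uniformly over intervals }I\subset[1/2,1].\tag{10}$$

Since $L\to-\infty$ when an entry of $Q$ tends to zero, there is $c_0\in(0,1/2)$ with $\mu(\min Q_{dj}\ge c_0)\to1$. Change variables to
$$s=\max_d\theta_d,\qquad\theta'=\theta/s,\qquad\phi'=s\phi_A+(1-s)\phi_B,\qquad\phi_B.$$
Row $d$ of $Q$ is $\theta'_d\phi'+(1-\theta'_d)\phi_B$. This does not involve $s$, and $\phi'$ is itself a row of $Q$.

Given the other variables, $s$ therefore has density proportional to $s^{D-V}$ on $\{s\in(0,1]:\phi'\ge(1-s)\phi_B\}$. If $\min Q_{dj}\ge c_0$, this set contains $[1-c_0,1]$, so the density is at most $C$ on $[1/2,1]$. Finally, $\bar\theta$ is $s$ times the average of $\theta'$, and that average lies in $[1/D,1]$. This proves (10) and the theorem. ∎

**Final remarks.** Consider again the $2\times2$ table of [10]. There $Q^*=P$ is simple and the maximum is nondegenerate. The upper bound above applies with no variable $u$, with $T=1$ and $\epsilon=m^{-1/2}$. It gives $O(m^2)$ for all $\alpha,\beta>0$, and by part (b) the mixing order for uniform priors is exactly $m^2$. So the logarithm in [10] can be removed for that table, although by part (a) other tables have order exactly $m^2\log m$. Likewise, the order $m^{3-2\alpha}\log m$ suggested in [10] for $\alpha<1/2$ is not the order for that table, but for rational $\alpha$ it is the order for some other table.

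The same example shows why topic names must be ignored. The chart (3) has posterior mass $1-O(e^{-cm})$, and $|\theta_1-\theta_2|\ge c$ on it. By concentration of the beta laws given $z$, the event that the two documents contain equally many tokens of topic $A$ has probability $O(e^{-cm})$. The difference between these two numbers moves by at most one per step, and its sign is reversed by exchanging the names. From a typical state, it therefore keeps its sign for exponentially long.

Our tables are large and finely tuned, and two topics do not fit them exactly. It would be interesting to know which exponents occur for given $D$ and $V$. Also, our lower bounds apply in particular to the worst starting state, but our upper bounds, like that of [10], concern only states in $\mathcal B$.

## 4 Appendix

We prove Proposition 3.1 by conditioning on $x$, in the manner of the two-scale method [8].

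We need a form of Hardy's inequality. If $p\ge0$ on $[0,\infty)$ satisfies $p(s+t)\le Ce^{-t/l}p(s)$ for all $s,t\ge0$, then
$$\int_0^\infty(G-G(0))^2p\le4Cl^2\int_0^\infty G'^2p.\tag{11}$$
To see this, write $G(s)-G(0)=\int_0^\infty G'(s-t)\mathbf 1_{s>t}\,dt$ and use Minkowski's inequality. Applying (11) on both sides of a mode gives the following.

$(*)$ *A unimodal density with $\operatorname{sgn}(s)\,p'(s)\le-p(s)/l$ for $|s|\ge l$ has Poincaré constant at most $Cl^2$.*

Put $\rho=\epsilon^2+|x|$. Given $x$, the variables $y,w^1,\dots,w^{|k|}$ are independent.

*The variable $y$.* Its direction is uniform and independent of $Y=|y|^2-x^2$, which has density proportional to $(x^2+Y)_+^{b/2-1}\exp(-(Y/\epsilon^4)^{q/4})$. For each fixed $r>-1$, rescaling gives
$$\int(x^2+Y)_+^r\exp\big(-(Y/\epsilon^4)^{q/4}\big)\,dY\asymp\epsilon^4\rho^{2r},$$
where the integral is over $Y>-x^2$. As $b\ge5$, we may take $r=b/2,\dots,b/2-3$. The normalizing constant for $y$ is thus $\asymp\epsilon^4\rho^{b-2}$, and
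$$\mathbb E[|y|^{2i}\mid x]\asymp\rho^{2i},\qquad i=-2,-1,1.\tag{12}$$
The score of $Y$ in the parameter $x$ is $(b-2)x/|y|^2$ minus its mean. So its Fisher information is at most $C/\rho^2$.

The logarithm of the density of $|y|$ is concave as a function of $|y|^2$, so this density is unimodal. Direct differentiation shows that $(*)$ applies with $l=C\rho$. As in [3], split a variance into the expected variance given the direction and the variance of the radial average. The Poincaré inequality on the sphere bounds the latter by $C\,\mathbb E[|y|^2\mid x]\,\mathbb E[|\nabla g|^2\mid x]$. Hence $y$ given $x$ has Poincaré constant at most $C\rho^2$.

*The variables $w$.* Write
$$U=W/\epsilon^q=U_0(w_1)+U_0(w_2)+(\Theta w_1w_2/l^2)^e.$$
Here $e$ is even, $U_0(t)$ is a sum of at most two even powers of the form $(t/l')^{e'}$, and $l$ is the smallest of the scales $l'$. Explicitly,
$$l=\epsilon^2,\quad\Theta=|x|/\epsilon^2\qquad(k>0),$$
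$$l=\min(\epsilon^4,\epsilon^6/|x|)\asymp\epsilon^6/\rho,\quad\Theta=l^2/\epsilon^{10}\asymp\epsilon^2/\rho^2\qquad(k<0).$$
In both cases $l(1+\Theta)\le2\rho$.

Since $U(w/2)\le U(w)/4$, the area of $\{U\le4^i\}$ is at most $4^i$ times that of $\{U\le1\}$. So every moment of $U$ is uniformly bounded under the conditional law, and
$$\int e^{-U}dw\asymp\operatorname{area}\{|w_1|,|w_2|\le l,\ \Theta|w_1w_2|\le l^2\}\asymp\frac{l^2\log(2+\Theta)}{1+\Theta}.\tag{13}$$
For $|x|\ge\epsilon^2$ we have $|\partial_xU|\le qU/|x|$. For $|x|\le\epsilon^2$, the bound $|w_i|/l\le1+U$ gives $|\partial_xU|\le C\epsilon^{-2}(1+U)^C$. The Fisher information of $w$ in $x$ is therefore at most $C/\rho^2$.

Still given $x$, both the law of $w_1$ and the law of $w_2$ given $w_1$ satisfy $(*)$ with scale $l$. The same scaling argument in one dimension bounds the moments of $w_2/l$ and of $\Theta w_1w_2/l^2$ given $w_1$. So the Fisher information of $w_2$ in the parameter $w_1$ is at most $C\Theta^2/l^2$. Conditioning on $w_1$ and using (1) shows that $w$ has Poincaré constant at most $Cl^2(1+\Theta^2)\le C\rho^2$.

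*Reduction to one dimension.* Let $G(x)=\mathbb E[g\mid x]$. By Efron–Stein,
$$\operatorname{Var}(g\mid x)\le C\rho^2\,\mathbb E[|\nabla g|^2\mid x].\tag{14}$$
Apply (1) in the coordinates $(Y,y/|y|,w^1,\dots,w^{|k|})$. With these held fixed, the derivative of $g$ in $x$ is at most $(1+|x|/|y|)|\nabla g|$ in absolute value. The total Fisher information is at most $C/\rho^2$. By Cauchy–Schwarz, (12) and (14),
$$G'(x)^2\le C\,\mathbb E[|\nabla g|^2\mid x].\tag{15}$$

*The variable $x$.* Multiplying the normalizing constants found above shows that $x$ has density
$$p(x)\asymp\epsilon^{-1}(\rho/\epsilon)^a\,\Lambda(x)\,e^{-(x/\epsilon)^q},\qquad\Lambda(x)=\begin{cases}\Big(\dfrac{\log(2+\rho/\epsilon^2)}{\log(1/\epsilon)}\Big)^k,&k\ge0,\\[10pt]\Big(\dfrac{\log(2+\epsilon/\rho)}{1+\rho^2/\epsilon^2}\Big)^{|k|},&k<0.\end{cases}$$
The normalization is correct because this expression has integral of order one. For $|x|\le\epsilon^2$ we get $p(x)\asymp\epsilon^{a-1}\log^{-k}(1/\epsilon)=\epsilon^2/T$, which is the last claim of the proposition.

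On $[0,\epsilon]$ the density is comparable to an increasing function. For $s\ge\epsilon$ and $t\ge0$, it satisfies $p(s+t)\le Ce^{-t/\epsilon}p(s)$. So (11) applies on both sides of $\epsilon$, and gives
$$\int_0^\infty(G-G(\epsilon))^2p\le C\epsilon^2\int_0^\infty G'^2p.$$
The negative half-line is treated in the same way. With $g_\pm=G(\pm\epsilon)$, the first claim now follows from (14) and (15).

Finally, $\log(1/\epsilon)\le C\log(2+\epsilon/\rho)\log(2+\rho/\epsilon^2)$. For either sign of $k$ and for $|x|\le\epsilon$, we thus have $1/\Lambda(x)\le C\log^k(1/\epsilon)\log^{|k|}(2+\rho/\epsilon^2)$. Since $a\ge3$,
$$\int_{-\epsilon}^\epsilon\frac{dx}{p(x)}\le C\epsilon^{3-a}\log^k(1/\epsilon)\int_1^\infty t^{-a}\log^{|k|}(2+t)\,dt\le CT.$$
By Cauchy–Schwarz, $(g_+-g_-)^2\le CT\int G'^2p$, and (15) gives the second claim. ∎

## References

[1] F. Ascolani, P. Manildo and G. Zanella, A fast non-reversible sampler for Bayesian mixture models, arXiv:2510.03226.

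[2] D. M. Blei, A. Y. Ng and M. I. Jordan, Latent Dirichlet allocation, *J. Mach. Learn. Res.* 3 (2003).

[3] S. G. Bobkov, Spectral gap and concentration for some spherically symmetric probability measures, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807 (2003).

[4] P. Diaconis and L. Saloff-Coste, Nash inequalities for finite Markov chains, *J. Theoret. Probab.* 9 (1996).

[5] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981).

[6] S. E. Fienberg, P. Hersh, A. Rinaldo and Y. Zhou, Maximum likelihood estimation in latent class models for contingency table data, arXiv:0709.3535.

[7] Y. Gong, N. He and Z. Shen, Poincaré inequality for local log-Polyak–Łojasiewicz measures: non-asymptotic analysis in low-temperature regime, arXiv:2501.00429.

[8] N. Grunewald, F. Otto, C. Villani and M. G. Westdickenberg, A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

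[9] J. Hauenstein, J. Rodriguez and B. Sturmfels, Maximum likelihood for matrices with rank constraints, arXiv:1210.0198.

[10] J. Jonasson, Fast mixing for Latent Dirichlet Allocation, arXiv:1701.02960.

[11] J. Jonasson, Slow mixing for Latent Dirichlet Allocation, *Statist. Probab. Lett.* 129 (2017).

[12] J. Jonasson, The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes, arXiv:2610.08103.

[13] J. Jonasson and M. Magnusson, Rapid mixing in unimodal landscapes and efficient simulated annealing for multimodal distributions, arXiv:2101.10004.

[14] J. S. Liu, W. H. Wong and A. Kong, Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes, *Biometrika* 81 (1994).

[15] P. D. Seymour and T. Zaslavsky, Averaging sets: a generalization of mean values and spherical designs, *Adv. Math.* 52 (1984).

[16] N. Shimakura, Équations différentielles provenant de la génétique des populations, *Tôhoku Math. J.* 29 (1977).

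[17] Y. Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.
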